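\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Random Fit in Large Elastic Optical Networks: Full Capacity Under Gradual Loading and the Limiting Blocking Probabilities of a Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much traffic an elastic optical network can carry under random-fit (RF) spectrum allocation when the number $C$ of slices per link is large and the network is loaded gradually. The setting is the exact Markov model of Singh and Jukan, with fixed routes, fixed demand sizes, exponential holding times, and Poisson arrival rates proportional to $C$. For every topology and every set of demand sizes, RF carries every load in the interior of the region attainable with complete defragmentation. More precisely, if the network starts empty under light traffic and the traffic then changes slowly inside this region, no request is blocked for a time exponential in $C$, except with exponentially small probability. The permitted speed of change does not depend on $C$. For a single link we also obtain the limiting steady-state blocking probabilities at every load: fragmentation wastes no capacity to first order, and narrower demands receive strict priority. On a line without converters and with one demand size, steady-state blocking vanishes whenever all links are underloaded. The steady state of a general topology remains open.
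\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{connection} in an elastic optical network (EON) occupies adjacent spectrum slices and, without converters, the same slices on every link of its route \cite{jinno}. Arrivals and departures break the free spectrum into pieces, so a request can be blocked although enough slices are free. Blocking analysis of EONs aims to quantify this loss.

Singh and Jukan \cite{singh} gave the exact Markov chain of such a network. Its size is exponential in the number $C$ of slices, and in general it is not reversible. They therefore developed approximations, the main one resting on the hypothesis that spectrum patterns with equal occupancy are equiprobable. Three questions are left open by this work. Does fragmentation cost a fixed fraction of the capacity of a large network? In what sense is the equiprobability hypothesis true? What are the blocking probabilities when $C$ is large?

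We study these questions for the random-fit (RF) policy, directly in the exact chain. For gradually loaded networks of any topology, fragmentation costs no fixed fraction of the capacity. In that regime a form of the equiprobability hypothesis holds once the load has settled. For a single link, we compute the limit of the steady-state blocking probability of every class at every load. All the results come from one entropy inequality.

Section \ref{sec:related} reviews earlier work and lists the contributions, and Section \ref{sec:model} defines the model. Gradually loaded networks are treated in Section \ref{sec:gradual} and the steady state in Section \ref{sec:steady}. Section \ref{sec:numerical} gives a numerical example, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related Work and Our Contribution}\label{sec:related}

Exact chains for EONs have been solved numerically for small links and networks \cite{yu,singh}. Larger systems are handled by approximations \cite{beyranvand,singh} or, for a link with two aligned demand sizes, by computable bounds \cite{erreygers}. We know of no earlier limit theorem for RF in which demands of several slices may start at any slice.

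Without contiguity, much more is known. Kelly \cite{kelly} found the limiting blocking probabilities of loss networks that have only capacity constraints; see also the survey \cite{zachary}. Ramaswami and Sivarajan \cite{rama} bounded the traffic of a fixed-grid network without converters, and the region $\mathcal R$ below is their bound with demand sizes inserted. Alanyali \cite{alanyali} obtained the fluid limit of random wavelength assignment on two links.

The closest work is that of Stolyar \cite{stolyar} on random placement into servers with packing constraints. It includes fixed-grid networks, each wavelength being a server. Under subcritical load, he proved that the fluid model has a unique equilibrium without blocking and that this equilibrium is locally stable. His state is the vector of the numbers of servers in each configuration. An EON has no such finite-dimensional description, because the positions available to a connection overlap along the whole spectrum.

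For first-fit allocation on a half-axis with a common service rate, Ernst, Stolyar and Wang \cite{ernst} proved that items of finitely many sizes become sorted by size, with negligible gaps. Two mechanisms in their proof also operate here: holes merge, and narrow items displace wide ones. Their argument uses the spatial order created by first fit, which RF does not have.

Our contributions, all for $C\to\infty$, are as follows.
\begin{itemize}
\item Under gradual loading, RF attains the whole interior of the capacity region, for any topology and any demand sizes. This holds without converters (Theorem \ref{thm:capacity}) and with converters at all nodes (Corollary \ref{cor:sc}).
\item In the regime of Theorem \ref{thm:capacity}, after a period of constant load, exact states are equiprobable given the macrostate, up to a small relative entropy per slice (Theorem \ref{thm:ees}).
\item In the steady state of any EON without converters, a class that is short of spectrum can be helped by local one-at-a-time retuning in only a vanishing fraction of the spectrum (Theorem \ref{thm:defrag}).
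\item This yields the limiting steady-state blocking of a link (Theorem \ref{thm:link}) and of an underloaded line with one demand size (Theorem \ref{thm:line}).
\end{itemize}

Several tools are borrowed. Entropy is used as a Lyapunov function for random placement in \cite{zhong,stolyar}, and for spin systems in \cite{holley}. Deducing local equilibrium from small entropy production goes back to \cite{holley,gpv}. That bounded activities suffice inside a capacity region is familiar from carrier-sense scheduling \cite{jiang}. The ingredient specific to RF is Lemma \ref{lem:entropy}, which remains useful when only a few positions are free.

\section{Exact Model and Capacity Region}\label{sec:model}

The network has $J$ links of $C$ slices each. We merge the route and demand indices of \cite{singh} into one class index and make the following assumptions.
\begin{itemize}
\item Class $k\in\{1,\dots,K\}$ has a fixed route $r_k$ and demands $d_k$ slices. We put $D=\max_k d_k$.
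\item Class $k$ requests form a Poisson process of rate $\lambda_k=\mu_k\rho_kC$, with $\rho_k>0$. Holding times are exponential with mean $1/\mu_k$. All of these are independent.
\item There are no converters unless stated otherwise. A \emph{position} $i$ is \emph{feasible} for class $k$ if slices $i,\dots,i+d_k-1$ are free on all links of $r_k$.
\item RF places a request at a uniformly chosen feasible position, and blocks it only if there is none.
\end{itemize}
The topology, routes, $d_k$, $\mu_k$ and the \emph{load} $\rho=(\rho_k)$ do not depend on $C$.

A state $s\in\Omega$ is a set of compatible connections, each given by its class and position. Let $n_k(s)$ be the number of class $k$ connections, and $N_k(s)$ the number of positions feasible for class $k$. The vector $\mathbf n=(n_k)$ is the \emph{macrostate}. For constant load, the chain is irreducible with stationary law $\pi$. The blocking probability of class $k$ is
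\begin{equation}\label{eq:little}
BP_k=\pi(N_k=0)=1-\frac{\E_\pi n_k}{\rho_kC}.
\end{equation}

Let $\mathcal I$ be the family of sets of classes with pairwise link-disjoint routes. The \emph{capacity region} $\mathcal R$ consists of all $x\ge0$ for which some probability vector $(p_I)_{I\in\mathcal I}$ satisfies
\begin{equation}
d_kx_k\le\sum_{I\ni k}p_I\qquad\text{for all }k .
\end{equation}
Every state has $\mathbf n/C\in\mathcal R$: take for $p_I$ the fraction of slices used by exactly the classes in $I$. Hence no policy carries a load outside $\mathcal R$, even if it may rearrange all connections at any time.

Conversely, let $x\in\mathcal R$. Give each $I$ a band of $\lfloor p_IC\rfloor$ slices and fill it with each of the classes in $I$. This produces a state with
\begin{equation}\label{eq:pack}
n_k\ge x_kC-2^K\qquad\text{for all }k .
\end{equation}
For a single link, $\mathcal R=\{x\ge 0:\sum_kd_kx_k\le1\}$.

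\section{Blocking Under Gradual Loading}\label{sec:gradual}

\subsection{Capacity of Random Fit}
In this section the load $\rho(t)$ may vary with time. For $\gamma>0$, let
\[
\mathcal R_\gamma=\{\rho:\ \rho_k\ge\gamma\text{ for all }k,\ (1+\gamma)\rho\in\mathcal R\}.
\]

\begin{theorem}\label{thm:capacity}
For every EON without converters and every $\gamma>0$, there are constants $v,c,C_0>0$ with the following property. Suppose that $C\ge C_0$, the network is empty at time $0$, and
\begin{enumerate}
\item $\sum_k\rho_k(0)\le 1/(8D)$;
\item $\rho(t)\in\mathcal R_\gamma$ for all $t$;
\item $|\rho_k(t)-\rho_k(t')|\le v|t-t'|$ for all $k,t,t'$.
\end{enumerate}
Then, with probability at least $1-e^{-cC}$, RF blocks no request during $[0,e^{cC}]$.
\end{theorem}

For small enough $\gamma$, any interior point of $\mathcal R$ is reached by an admissible linear ramp, whose duration does not depend on $C$. The load may then stay at that point. In this sense RF has the same capacity as complete defragmentation, although it moves no connection and knows nothing about the traffic.

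With converters at all nodes, we take RF to choose a uniform feasible position on each link of the route independently. This differs from the RF-SC rule of \cite{singh}, which tries aligned positions first.

\begin{corollary}\label{cor:sc}
Theorem \ref{thm:capacity} holds with converters at all nodes, if $\mathcal R$ is replaced by the set of $x\ge0$ such that $\sum_{k:j\in r_k}d_kx_k\le1$ for every link $j$.
\end{corollary}

\subsection{Equiprobable Exact States}
Write $H(P|Q)=\sum_sP(s)\log(P(s)/Q(s))$. For a law $P$ on $\Omega$, let $\bar P$ be the law that has the same macrostate distribution and is uniform within each macrostate.

\begin{theorem}\label{thm:ees}
In the setting of Theorem \ref{thm:capacity}, let $P_t$ be the law of the state at time $t$. For every $\varepsilon>0$ there is $T_\varepsilon$ such that, for all large $C$,
\[
H(P_t|\bar P_t)\le\varepsilon C
\]
whenever $T_\varepsilon\le t\le e^{cC}$ and the load is constant on $[t-T_\varepsilon,t]$.
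\end{theorem}

The hypothesis in \cite{singh} conditions only on the number of occupied slices of a link. That would fix the mix of classes by counting, whereas the true mix is set by the offered loads. Theorem \ref{thm:ees} therefore conditions on the macrostate. The proofs for this section are given in Appendix \ref{app:gradual}.

\section{Steady-State Blocking Probabilities}\label{sec:steady}

\subsection{Random Fit Defragments the Spectrum}
The load is now constant and arbitrary. A \emph{window} is a set of $L$ consecutive slices, taken on all links. A connection is \emph{inside} the window if all its slices belong to it. A \emph{retuning} removes one inside connection and reinserts it at a feasible position inside the window.

Fix $\delta>0$ and a state $s$, and call class $j$ \emph{abundant} if $N_j(s)\ge\delta C$. A window is \emph{repairable} for class $k$ if some sequence of retunings, and of deletions of inside connections of abundant classes, produces a feasible position for class $k$ inside it. Let $U_k(s)$ be the number of such windows.

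\begin{theorem}\label{thm:defrag}
For every EON without converters, every load, and all $k$, $L$ and $\delta>0$,
\[
\lim_{\eta\downarrow0}\ \limsup_{C\to\infty}\ \frac1C\,\E_\pi\big[U_k\one\{N_k\le\eta C\}\big]=0 .
\]
\end{theorem}

\subsection{Link Model}
\begin{theorem}\label{thm:link}
Consider a single link with $d_1<\dots<d_K$ and arbitrary $\rho_k,\mu_k>0$. Under RF,
\begin{equation}\label{eq:link}
\lim_{C\to\infty}BP_k=1-\min\bigg\{1,\ \frac{\big(1-\sum_{j<k}d_j\rho_j\big)^+}{d_k\rho_k}\bigg\}.
\end{equation}
\end{theorem}

Thus all blocking vanishes if $\sum_kd_k\rho_k\le1$. In overload the classes are served in increasing order of demand, and at most one class is partly served. In ordinary loss systems such complete priority is obtained by trunk reservation \cite{zachary}. Here it comes from contiguity alone.

Under any policy, the mean numbers of connections per slice satisfy $x_k\le\rho_k$ and $\sum_kd_kx_k\le1$. Serving the narrowest classes first maximizes $\sum_kx_k$ under these constraints. When the $\mu_k$ are equal, RF therefore asymptotically minimizes the overall blocking $BP=\sum_k\lambda_kBP_k/\sum_k\lambda_k$ of a link. The comparison includes policies with admission control and defragmentation.

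\subsection{Line Networks}
In a \emph{line}, the links are numbered $1,\dots,J$ from left to right, and every route is an interval of links.

\begin{theorem}\label{thm:line}
Consider a line without converters in which all classes have the same demand $d$. If $d\sum_{k:j\in r_k}\rho_k<1$ for every link $j$, then under RF, $BP_k\to0$ for all $k$.
\end{theorem}

Positions are not restricted to multiples of $d$, so both contiguity and continuity matter here. The proofs for this section are given in Appendix \ref{app:steady}.

\section{Numerical Example}\label{sec:numerical}

Table \ref{tab:link} evaluates \eqref{eq:link} for demands $\{3,4\}$ and $\rho_1=\rho_2=\rho$. It also shows the limit of the multirate model that ignores contiguity, which underlies the Kaufman approximation in \cite{beyranvand}. In overload that limit is $1-q^{d_k}$, where $\sum_kd_k\rho_kq^{d_k}=1$ \cite{kelly}. That model is asymptotically wrong for both classes, and the contiguity constraint lowers the overall blocking.

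\begin{table}[t]
\centering
\caption{Limiting blocking of a link with demands $\{3,4\}$.}
\label{tab:link}
\begin{tabular}{@{}ccccccc@{}}
\toprule
&\multicolumn{3}{c}{RF, Eq. \eqref{eq:link}}&\multicolumn{3}{c}{No contiguity}\\
\cmidrule(lr){2-4}\cmidrule(l){5-7}
$\rho$&$BP_1$&$BP_2$&$BP$&$BP_1$&$BP_2$&$BP$\\ \midrule
0.15&0&0.083&0.042&0.040&0.053&0.047\\
0.20&0&0.500&0.250&0.247&0.315&0.281\\
0.30&0&0.917&0.458&0.466&0.567&0.517\\ \bottomrule
\end{tabular}
\end{table}

These limits do not replace finite-size approximations. For example, \cite{singh} reports a simulated RF blocking of $0.16$ on a link with $C=100$ that is offered $87\%$ of its capacity. Theorem \ref{thm:link} shows that this loss disappears when the link and its traffic are scaled up, but it gives no rate. The constants $v$ and $c$ from our proof of Theorem \ref{thm:capacity} are also very small.

\section{Conclusions}\label{sec:conclusion}

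In a large, gradually loaded EON, RF loses no fixed fraction of the capacity to fragmentation, whatever the topology and the demand sizes. On a link this remains true in the steady state, with the blocking probabilities \eqref{eq:link}.

We have not proved that steady-state blocking vanishes in the interior of $\mathcal R$ for a general topology. After a sudden increase of traffic, or a rare fluctuation, the network may reach a state that can be improved only by moving several connections at once. Theorem \ref{thm:defrag} does not control the time spent in such states. This question and the rate of convergence in \eqref{eq:link} remain open.

\appendices

\section{An Entropy Inequality}\label{app:entropy}

For $1\le R\le C$, the \emph{capped chain} has the usual departures. It sets up class $k$ at each feasible position at rate $\mu_kw_k(s)$, where
\[
w_k=\frac{\rho_kC}{\max(N_k,R)}=\frac{\rho_kC}{R}e^{-\theta_k},\quad
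\theta_k=\log\max\Big(1,\frac{N_k}{R}\Big).
\]
For $R=1$ this is RF. In general it has the same rates as RF in every state with $\min_kN_k\ge R$. We use three elementary facts.

\begin{itemize}
\item[(F1)] Removing one connection increases each $N_k$ by an amount between $0$ and $\Delta:=2D$.
\item[(F2)] We have $\log|\Omega|\le KC$. The total rate out of a state is at most $\Lambda C$, where $\Lambda=\sum_k\mu_k(1+\sup_t\rho_k(t))$.
\item[(F3)] By comparison with an infinite-server queue, $n_k$ is stochastically dominated by a Poisson variable. Its mean is $\rho_kC$ in the steady state. From an empty start it is $C\int_0^t\mu_ke^{-\mu_ku}\rho_k(t-u)\,du$.
\end{itemize}

An \emph{edge} is a pair $e=(s,b)$ with $b$ a connection of $s$. In sums over edges, $k$ denotes the class of $b$, and $s-b$ is the state without $b$. For a positive law $P$, the arrival and departure flows on $e$ are
\[
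\Phi^+(e)=\mu_kw_k(s-b)P(s-b),\qquad \Phi^-(e)=\mu_kP(s).
\]
With $S(P)$ the Shannon entropy, define
\begin{align*}
\sigma(P)&=\sum_e(\Phi^+-\Phi^-)\log(\Phi^+/\Phi^-),\\
\Psi(P)&=S(P)+\sum_k\log(\rho_kC/R)\,\E_Pn_k .
\end{align*}
Every term of the entropy production $\sigma$ is nonnegative.

\begin{lemma}\label{lem:entropy}
Let $P_t$ be the law of the capped chain with constant load. For $t>0$,
\[
\frac{d\Psi(P_t)}{dt}\ge\sigma(P_t)+\sum_k\mu_k\E\big[(\rho_kC-n_k)\theta_k\big]-\frac{\Lambda\Delta C}{R}.
\]
\end{lemma}

\begin{IEEEproof}
By irreducibility, $P_t$ is positive. For any function $g$,
\[
\sum_s\dot P_t(s)g(s)=\sum_e(\Phi^+-\Phi^-)\big(g(s)-g(s-b)\big).
\]
Take $g=-\log P_t+\sum_kn_k\log(\rho_kC/R)$. The left side is $d\Psi/dt$, and
\[
g(s)-g(s-b)=\log(\Phi^+/\Phi^-)+\theta_k(s-b).
\]
Therefore $d\Psi/dt=\sigma+\sum_e(\Phi^+-\Phi^-)\theta_k(s-b)$.

Consider the edges of class $k$. Since $\theta_k>0$ implies $w_kN_k=\rho_kC$,
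\[
\sum\Phi^+\theta_k(s-b)=\mu_k\E[w_kN_k\theta_k]=\mu_k\rho_kC\,\E\theta_k .
\]
By (F1), $\theta_k(s-b)\le\theta_k(s)+\Delta/R$. Hence
\[
\sum\Phi^-\theta_k(s-b)\le\mu_k\E[n_k\theta_k]+\mu_kC\Delta/R .
\]
Subtracting and summing over $k$ gives the claim.
\end{IEEEproof}

\section{Proofs for Gradual Loading}\label{app:gradual}

In this appendix all loads lie in $\mathcal R_\gamma$, so $\gamma\le\rho_k\le1$. The cap is $R=\delta C$ with $0<\delta<1$. No constant depends on $C$, on the load, or on the initial state. We shall show that, for a suitable $\delta$, the capped chain stays where it coincides with RF.

\subsection{Coupling and Concentration}
Let $h(s,s')$ be the size of the symmetric difference of $s$ and $s'$. By (F1), $|N_k(s)-N_k(s')|\le\Delta h(s,s')$.

\begin{lemma}\label{lem:couple}
(a) There is $A=A(\delta)$ such that two capped chains, whose loads differ by at most $\xi$ in each coordinate at all times, can be coupled with
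\[
\E h(s_t,s'_t)\le e^{At}\big(h(s_0,s'_0)+\xi C\big).
\]
(b) Fix $T,\varepsilon>0$. Let $\varphi$ be $1$-Lipschitz for $h$, let $s_0$ be deterministic, and let $t\le T$. Then $\operatorname{Var}\varphi(s_t)=O(C)$, and for some $c'=c'(\delta,T,\varepsilon)>0$,
\[
\Pr\big(|\varphi(s_t)-\E\varphi(s_t)|\ge\varepsilon C\big)\le2e^{-c'C}.
\]
\end{lemma}

\begin{IEEEproof}
(a) Let common connections depart together. At each position, set up a connection in both chains at the smaller of the two rates, and in one chain at the excess rate. Only excess events increase $h$, each by at most one.

For class $k$, at most $\Delta h$ positions are feasible in just one chain, and each has rate at most $\mu_k/\delta$. At most $C$ positions are feasible in both, and each has excess rate at most $\mu_k\xi/\delta+\mu_k\Delta h/(\delta^2C)$. The total excess rate is thus at most $A(h+\xi C)$, and Gronwall's inequality applies.

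(b) By (a) with $\xi=0$, the martingale $M_u=\E[\varphi(s_t)\mid s_u]$, $u\le t$, has jumps of size at most $a=e^{AT}$. By (F2), its predictable quadratic variation is at most $V=a^2\Lambda CT$. This bounds the variance. Bernstein's inequality for martingales with bounded jumps \cite[Lemma 2.1]{geer} gives $\Pr(|M_t-M_0|\ge x)\le2\exp(-x^2/(2ax+2V))$.
\end{IEEEproof}

\subsection{Product-Form Laws}
For $z\in(0,\infty)^K$, let $\nu_z(s)=\Xi(z)^{-1}\prod_kz_k^{n_k(s)}$, with $\Xi(z)$ the normalizing constant. Put
\[
\mathcal D_z(P)=\sum_{e=(s,b)}\Big(\sqrt{z_kP(s-b)}-\sqrt{P(s)}\Big)^2 .
\]
We also fix three constants that do not depend on $\delta$:
\[
\bar z=e^{2(K+2)/\gamma^2},\qquad p=(1+\bar z)^{-2DK},\qquad\beta=\frac{p}{8D}.
\]

\begin{lemma}\label{lem:static}
(a) For each $\varepsilon>0$ there is $A_0=A_0(\varepsilon,\gamma,\delta)\ge1$ such that, for large $C$, all $z\in[\gamma,1/\delta]^K$ and all $P$,
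\[
H(P|\nu_z)\le\varepsilon C+A_0\mathcal D_z(P).
\]
(b) If $z\in(0,\bar z]^K$, then for all $k$ and $P$,
\[
\E_PN_k\ge2\beta C-1-H(P|\nu_z).
\]
\end{lemma}

\begin{IEEEproof}
(a) Split the positions into $\lceil C/L\rceil$ intervals of length at most $L$. Let $s_i$ be the set of connections that start in interval $i$, and $s_{-i}$ the set of the others. Let $\Xi_i(s_{-i})$ be the total weight of the configurations $s_i$ compatible with $s_{-i}$. Write $P_i$ and $\nu_i$ for the conditional laws of $s_i$ given $s_{-i}$ under $P$ and $\nu_z$. The chain rule gives $S(P)\ge\sum_i\E S(P_i)$, and so
\[
H(P|\nu_z)\le\sum_i\E H(P_i|\nu_i)+\Big[\log\Xi-\sum_i\E\log\Xi_i(s_{-i})\Big].
\]

We have $\Xi\le\prod_i\Xi_i(\emptyset)$. Any configuration of interval $i$ becomes compatible with $s_{-i}$ when the connections starting in its first $D$ and last $D$ positions are deleted. Hence $\Xi_i(\emptyset)\le(1+1/\delta)^{2DK}\Xi_i(s_{-i})$. The bracket is therefore at most $\varepsilon C$ for a large fixed $L$ and all large $C$.

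Every value of $\nu_i$ on its support is at least $\nu_*=(\gamma/(1+1/\delta))^{KL}$. With $g=\sqrt{P_i/\nu_i}$,
\begin{align*}
H(P_i|\nu_i)&\le\sum\frac{(P_i-\nu_i)^2}{\nu_i}\le\frac4{\nu_*}\sum\big(\sqrt{P_i}-\sqrt{\nu_i}\big)^2\\
&=\frac8{\nu_*}(1-\E_{\nu_i}g)\le\frac8{\nu_*}\operatorname{Var}_{\nu_i}g .
\end{align*}
Each configuration is joined to $\emptyset$ by at most $KL$ deletions. By the Cauchy--Schwarz inequality,
\begin{align*}
\operatorname{Var}_{\nu_i}g&\le\max_{s_i}\big(g(s_i)-g(\emptyset)\big)^2\\
&\le\frac{KL}{\nu_*}\sum_{s_i}\sum_{b\in s_i}\nu_i(s_i)\big(g(s_i)-g(s_i-b)\big)^2 .
\end{align*}
The last summand equals $(\sqrt{P_i(s_i)}-\sqrt{z_kP_i(s_i-b)})^2$. Averaging over $s_{-i}$ and summing over $i$ proves (a), with $A_0=8KL/\nu_*^2$.

(b) Take $m=\lfloor C/(2D)\rfloor$ disjoint intervals of $2D$ slices. Let $Y$ be the number of them in which no connection starts. The last $D$ slices of such an interval are free on every link, so $N_k\ge Y$.

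Under $\nu_z$, given all connections that start elsewhere, no connection starts in a given interval with probability at least $p$. Hence
\[
\E_{\nu_z}e^{-Y}\le\big(1-p(1-e^{-1})\big)^m\le e^{-pm/2}.
\]
The entropy inequality $-\E_PY\le H(P|\nu_z)+\log\E_{\nu_z}e^{-Y}$ now gives (b).
\end{IEEEproof}

\subsection{Relaxation at Constant Load}

\begin{lemma}\label{lem:relax}
For all $\delta,\varepsilon\in(0,1)$ there are $T,\zeta>0$ such that the following holds for large $C$. Suppose the capped chain has constant load $\rho\in\mathcal R_\gamma$, and starts from a state with $n_k\le(\rho_k+\zeta)C$ for all $k$. Then $H(P_T|\nu_z)\le5\varepsilon C$ for some $z\in(0,\bar z]^K$.
\end{lemma}

\begin{IEEEproof}
Define the deterministic functions of time
\begin{gather*}
y_k=\E n_k/C,\qquad u_k=\rho_k+\zeta-y_k,\\
\vartheta_k=\E\theta_k,\qquad z_k=(\rho_k/\delta)e^{-\vartheta_k}.
\end{gather*}
Since $\dot y_k\le\mu_k(\rho_k-y_k)$, we have $u_k\ge0$. Since $0\le\theta_k\le\log(1/\delta)$, we have $z_k\in[\gamma,1/\delta]$.

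\emph{Step 1: dissipation.} On any fixed interval $[0,T]$, Lemma \ref{lem:couple}(b) gives $\operatorname{Var}\theta_k=O(1/C)$. It follows that
\begin{gather*}
\E[(\rho_kC-n_k)\theta_k]=C(u_k-\zeta)\vartheta_k+O(\sqrt C),\\
\E(\sqrt{w_k}-\sqrt{z_k})^2=O(1/C).
\end{gather*}
Let $\mu_*=\min_k\mu_k$. Using $(a-b)\log(a/b)\ge(\sqrt a-\sqrt b)^2$ and $N_k\le C$, we get
\[
\mathcal D_{z(t)}(P_t)\le\frac{2\sigma(P_t)}{\mu_*}+2C\sum_k\E(\sqrt{w_k}-\sqrt{z_k})^2 .
\]
Put $G(t)=\mathcal D_{z(t)}(P_t)+C\sum_ku_k\vartheta_k\ge0$. Lemma \ref{lem:entropy} now yields
\begin{equation}\label{eq:diss}
\frac{d\Psi}{dt}\ge\frac{\mu_*}2G(t)-\zeta\Lambda C\log\frac1\delta-O(\sqrt C).
\end{equation}

\emph{Step 2: a time near equilibrium.} We have $|\Psi|\le A_1C$, with $A_1=K+K\log(1/(\gamma\delta))$. Take $A_0$ from Lemma \ref{lem:static}(a), and set $T=4A_0(A_1+1)/(\mu_*\varepsilon)$. Then choose $\zeta\le\gamma^2/4$ with $\zeta\Lambda T\log(1/\delta)\le\varepsilon$.

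For large $C$, the last two terms of \eqref{eq:diss} contribute at most $2\varepsilon C$ over $[0,T]$. Hence some $t_0\in(0,T]$ satisfies
\[
G(t_0)\le\varepsilon C/A_0,\qquad\Psi(P_T)\ge\Psi(P_{t_0})-2\varepsilon C .
\]
Fix $z=z(t_0)$. By Lemma \ref{lem:static}(a), $H(P_{t_0}|\nu_z)\le2\varepsilon C$.

\emph{Step 3: from $t_0$ to $T$.} For every $t$,
\[
H(P_t|\nu_z)=\log\Xi(z)-\Psi(P_t)+C\sum_k\vartheta_k(t_0)y_k(t).
\]
Moreover, $y_k(T)-y_k(t_0)\le u_k(t_0)$. Therefore
\[
H(P_T|\nu_z)\le H(P_{t_0}|\nu_z)+2\varepsilon C+G(t_0)\le5\varepsilon C .
\]

\emph{Step 4: a bound on $z$ that is free of $\delta$.} Apply \eqref{eq:pack} to $x=(1+\gamma)\rho$, and delete the connections of all classes with $z_k<1$. The weight of the resulting state shows that
\[
\log\Xi(z)\ge\sum_k\big((1+\gamma)\rho_kC-2^K\big)\log^+z_k .
\]
On the other hand,
\begin{align*}
\log\Xi(z)&=H(P_{t_0}|\nu_z)+S(P_{t_0})+C\sum_ky_k(t_0)\log z_k\\
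&\le(2+K)C+C\sum_k(\rho_k+\zeta)\log^+z_k .
\end{align*}
For large $C$ we have $\gamma\rho_k-\zeta-2^K/C\ge\gamma^2/2$. Thus $\sum_k\log^+z_k\le2(K+2)/\gamma^2$, and so $z_k\le\bar z$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:capacity}}
Set $\delta=\beta/4$, and take $T,\zeta$ from Lemma \ref{lem:relax} with $\varepsilon=\beta/10$. Choose $v>0$ so small that
\[
v\Big(T+\frac1{\mu_*}\Big)\le\frac\zeta2,\qquad\Delta e^{AT}vT\le\delta,\qquad KvT\le\frac1{24D}.
\]
Run the capped chain from the empty state with load $\rho(t)$. We claim that, for some $c>0$ and all large $C$,
\begin{equation}\label{eq:margin}
\sup_{t\ge0}\Pr\big(\min_kN_k(s_t)<2\delta C\big)\le e^{-3cC}.
\end{equation}

If $t\le T$, then $\sum_k\E n_k\le C/(6D)$ by (F3). By (F1), $\E N_k\ge C-D-C/3\ge3\delta C$. Lemma \ref{lem:couple}(b) gives the claim for these $t$.

Now let $t>T$. By (F3), $n_k(s_{t-T})$ is dominated by a Poisson variable of mean at most $(\rho_k(t)+\zeta/2)C$. So $n_k(s_{t-T})\le(\rho_k(t)+\zeta)C$ for all $k$, except with exponentially small probability. Condition on such a state $s_{t-T}$.

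If the load were equal to $\rho(t)$ throughout $[t-T,t]$, Lemmas \ref{lem:relax} and \ref{lem:static}(b) would give
\[
\E N_k(s_t)\ge2\beta C-1-\beta C/2\ge4\delta C .
\]
The actual load differs from $\rho(t)$ by at most $vT$. By Lemma \ref{lem:couple}(a), the actual conditional mean is therefore at least $3\delta C$. Lemma \ref{lem:couple}(b) completes the proof of \eqref{eq:margin}.

By (F1), any jump into $\{\min_kN_k<\delta C\}$ starts from a state with $\min_kN_k<2\delta C$. By (F2) and \eqref{eq:margin}, the expected number of such jumps during $[0,e^{cC}]$ is at most $\Lambda Ce^{cC}e^{-3cC}\le e^{-cC}$. Until the first of them, the capped chain can be coupled to equal RF, and RF blocks nothing. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:sc}}
Consider an auxiliary system in which each link applies RF on its own to every request routed through it, regardless of what the other links do. Each link is then a one-link network to which Theorem \ref{thm:capacity} applies. The auxiliary system coincides with the real one until some link blocks a request. Take the smallest $v$ over the links, apply a union bound, and decrease $c$. \hfill$\blacksquare$

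\subsection{Proof of Theorem \ref{thm:ees}}
The functional $P\mapsto H(P|\bar P)$ is convex and at most $KC$. Since $\nu_z$ is uniform within each macrostate, $H(P|\bar P)\le H(P|\nu_z)$ for every $z$.

Keep $\delta=\beta/4$, assume $\varepsilon<1$, and take $T',\zeta'$ from Lemma \ref{lem:relax} with $\varepsilon/10$ in place of $\varepsilon$. Choose $T_\varepsilon\ge T'$ with $e^{-\mu_*(T_\varepsilon-T')}\le\zeta'/2$. By (F3), the capped chain meets the hypothesis of Lemma \ref{lem:relax} at time $t-T'$, except with exponentially small probability. By convexity, its law $Q$ at time $t$ satisfies $H(Q|\bar Q)\le\varepsilon C/2+o(C)$.

The laws $Q$ and $P_t$ are within $e^{-cC}$ in total variation. With $\Omega_{\mathbf n}$ the set of states having macrostate $\mathbf n$,
\[
H(P|\bar P)=\E_P\log|\Omega_{\mathbf n}|-S(P)+S(\text{law of }\mathbf n).
\]
By (F2) and Fano's inequality, each term changes by $O(1)$ when $Q$ is replaced by $P_t$. \hfill$\blacksquare$

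\section{Proofs for the Steady State}\label{app:steady}

Here $R=1$ and $P=\pi$. For a set $\mathcal E$ of edges, write $\Phi^\pm(\mathcal E)=\sum_{e\in\mathcal E}\Phi^\pm(e)$. The next lemma takes the place of detailed balance.

\begin{lemma}\label{lem:flow}
For any sequence of edge sets, $\Phi^+(\mathcal E)=o(C)$ if and only if $\Phi^-(\mathcal E)=o(C)$.
\end{lemma}

\begin{IEEEproof}
In Lemma \ref{lem:entropy} the left side is zero, and $0\le\theta_k\le\log C$. By (F3), $\E(n_k-\rho_kC)^+\le\sqrt{\rho_kC}$. Hence
\[
\sigma(\pi)\le\Lambda\Delta C+O(\sqrt C\log C)=O(C).
\]
Let $a\ge2$. An edge with $\Phi^\pm>a\Phi^\mp$ contributes at least $\frac12\Phi^\pm\log a$ to $\sigma(\pi)$. Therefore
\[
\Phi^\pm(\mathcal E)\le a\,\Phi^\mp(\mathcal E)+2\sigma(\pi)/\log a .
\]
Divide by $C$, let $C\to\infty$, and then let $a\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:defrag}}
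It suffices to show that $\E[U_k\one\{N_k\le\eta_CC\}]=o(C)$ for every sequence $\eta_C\to0$. For a set $\mathcal A$ of pairs $(s,W)$ of a state and a window, put $\|\mathcal A\|=\sum_{(s,W)\in\mathcal A}\pi(s)$.

A \emph{legal move} in $(s,W)$ is a retuning in $W$, or the deletion of an inside connection of a class $j$ with $N_j(s)\ge\delta C/2$. Let $m=2^{KL}$. Let $\mathcal A_0$ consist of the pairs such that $N_k(s)\le\eta_CC+m\Delta$ and class $k$ has a feasible position inside $W$. Let $\mathcal A_{i+1}$ consist of $\mathcal A_i$ and all pairs from which one legal move leads to $\mathcal A_i$.

A shortest repair repeats no window content, so it has at most $m$ moves. Each move changes every $N_j$ by at most $\Delta$. For large $C$, all these moves are therefore legal, and
\[
\E[U_k\one\{N_k\le\eta_CC\}]\le\|\mathcal A_m\| .
\]
Also $\|\mathcal A_0\|\le L(\eta_CC+m\Delta)=o(C)$. It remains to show that $\|\mathcal A_i\|=o(C)$ implies $\|\mathcal A_{i+1}\|=o(C)$.

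The \emph{type} of a move consists of the class $j$ of the connection, its offset in the window, and either its new offset or the fact that it is deleted. The number of types does not depend on $C$. Fix one type, and let $\mathcal B$ be the set of pairs sent into $\mathcal A_i$ by a legal move of that type. This move is an injection from $\mathcal B$ into $\mathcal A_i$.

Let $\mathcal E$ be the set of edges $(s,b)$, where $(s,W)\in\mathcal B$ and $b$ is the connection concerned. Since $b$ and its offset determine $W$, we have $\Phi^-(\mathcal E)=\mu_j\|\mathcal B\|$. By Lemma \ref{lem:flow}, we need only show that $\Phi^+(\mathcal E)=o(C)$.

For a deletion, $N_j(s-b)\ge\delta C/2$, and so
\[
\Phi^+(\mathcal E)\le(2\mu_j\rho_j/\delta)\|\mathcal A_i\|=o(C).
\]

For a retuning, let $b'$ be the retuned connection and $s'$ the new state. Let $\mathcal E'$ be the set of the resulting edges $(s',b')$. Then $\Phi^-(\mathcal E')\le\mu_j\|\mathcal A_i\|=o(C)$, so $\Phi^+(\mathcal E')=o(C)$ by Lemma \ref{lem:flow}. Finally, $s-b=s'-b'$, and RF gives all feasible positions of this state the same rate. Hence $\Phi^+(\mathcal E)=\Phi^+(\mathcal E')=o(C)$. \hfill$\blacksquare$

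The remaining proofs use the following consequence of double counting.
\begin{itemize}
\item[(F4)] If a link has at least $\varepsilon C$ free slices, then at least $\varepsilon C/2-2L$ windows contain at least $\varepsilon L/2$ free slices of that link.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:link}}
Let $f(s)$ be the number of free slices.

\emph{Step 1: blocking occurs only on an almost full link.} Shifting the inside connections of a window down, one at a time, makes its free slices consecutive. So every window with at least $D$ free slices is repairable. By (F4) with $L\ge2D/\varepsilon$ and Theorem \ref{thm:defrag}, $\pi(N_k\le\Delta,\ f\ge\varepsilon C)\to0$ for every $\varepsilon>0$. Thus
\begin{equation}\label{eq:full}
\E\big[f\,\one\{N_k\le\Delta\}\big]=o(C).
\end{equation}

\emph{Step 2: a blocked class sees few wider connections.} Fix $j>k$ and $\varepsilon>0$, and let $\mathcal A=\{N_k=0,\ n_j\ge\varepsilon C\}$. Let $\mathcal B$ be the set of states that have $N_k\le\Delta$ and contain $d_j$ consecutive free slices. Every class $j$ departure from $\mathcal A$ leads to $\mathcal B$. Global balance and (F2) give $\mu_j\varepsilon\,\pi(\mathcal A)\le\Lambda\pi(\mathcal B)$.

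Let $\mathcal E$ be the set of class $k$ edges $(s,b)$ such that $N_k(s)\le\Delta$ and the slice just above $b$ is free. Since $d_j>d_k$, every state of $\mathcal B$ has an arrival along an edge of $\mathcal E$, at rate at least $\lambda_k/\Delta$. Hence $\Phi^+(\mathcal E)\ge\lambda_k\pi(\mathcal B)/\Delta$.

On the other hand, $\Phi^-(\mathcal E)\le\mu_k\E[f\one\{N_k\le\Delta\}]=o(C)$. By Lemma \ref{lem:flow}, $\pi(\mathcal B)\to0$, and so $\pi(\mathcal A)\to0$. Together with \eqref{eq:full}, this shows that for every $\varepsilon>0$,
\begin{equation}\label{eq:slack}
\pi\Big(N_k=0,\ \sum_{j\le k}d_jn_j\le(1-\varepsilon)C\Big)\to0 .
\end{equation}

\emph{Step 3: the carried loads.} Define recursively
\[
x_k=\min\Big\{\rho_k,\ \Big(1-\sum_{j<k}d_jx_j\Big)\Big/d_k\Big\}.
\]
We prove by induction on $k$ that $n_k/C\to x_k$ in probability. The upper bound follows from (F3), the link capacity and the induction hypothesis.

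For the lower bound, let $m=(x_k-\varepsilon)C$. By \eqref{eq:slack} and the induction hypothesis, $\pi(N_k=0,\ n_k<m)\to0$. The function $g(n)=((m-n)^+)^2$ satisfies
\[
g(n\pm1)-g(n)\le\mp2(m-n)^++1 .
\]
Since $g(n_k)$ has zero mean drift under $\pi$,
\[
0\le2\,\E\big[(m-n_k)^+(\mu_kn_k-\lambda_k\one\{N_k>0\})\big]+\Lambda C .
\]
On $\{n_k<m\}$ we have $\lambda_k-\mu_kn_k\ge\mu_k\varepsilon C$. Therefore
\[
\mu_k\varepsilon C\,\E(m-n_k)^+\le\lambda_kC\,\pi(N_k=0,\,n_k<m)+\Lambda C=o(C^2).
\]
So $\E(m-n_k)^+=o(C)$ for every $\varepsilon>0$, which completes the induction.

By \eqref{eq:little}, $BP_k\to1-x_k/\rho_k$. This is \eqref{eq:link}, because $1-\sum_{j<k}d_jx_j=(1-\sum_{j<k}d_j\rho_j)^+$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:line}}

\begin{lemma}\label{lem:line}
On a line with common demand $d$, let $\mathcal S$ be a nonempty set of classes. Let $k\in\mathcal S$ be a class whose first link $\ell$ is furthest to the right. Suppose a window contains at least $(J+3)d$ free slices of link $\ell$. Then retunings, and deletions of inside connections of classes not in $\mathcal S$, produce a feasible position for class $k$ inside the window.
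\end{lemma}

\begin{IEEEproof}
Number the slices of the window $1,\dots,L$. Delete all inside connections of classes not in $\mathcal S$. Then shift inside connections down within the window, one slice at a time, until none can move. The number of free slices of $\ell$ in the window has not decreased.

Call $\{d,\dots,L-d+1\}$ the \emph{core}. Every connection meeting the core is inside, and hence belongs to a class in $\mathcal S$. By the choice of $k$, every route of $\mathcal S$ either contains $\ell$ or lies to its left. So a core slice that is free on $\ell$ is free on all of $r_k$. Suppose, for a contradiction, that the core has no $d$ consecutive slices free on $\ell$.

An inside connection starting at $i>d$ cannot move down. It therefore shares a link with an inside connection starting at $i-d$. Iterating gives a \emph{chain}, whose starting slices are congruent modulo $d$. Its lowest member, the \emph{foot}, covers slice $d$.

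Let $b_1,b_2,\dots$ be the inside connections that use $\ell$, from the bottom up, and choose a chain for each in this order. If there is no gap between $b_i$ and $b_{i+1}$, let the chain of $b_{i+1}$ continue as that of $b_i$. They then have the same foot.

Otherwise the gap lies in the core and has length between $1$ and $d-1$. The two chains then have different residues modulo $d$, and so have no common member. At the top slice of $b_i$, the chain of $b_{i+1}$ avoids the route of $b_i$, which contains $\ell$. It thus lies to the left of $b_i$.

When we descend by one slice, at most one of the two chains changes its member. The new member shares a link with the old one and avoids the member of the other chain. Since routes are intervals, the left-right order is preserved. So the foot of $b_{i+1}$ lies strictly to the left of the foot of $b_i$.

There are consequently at most $J-1$ gaps between consecutive $b_i$. The core has at most two further free runs on $\ell$, and $2(d-1)$ slices of the window lie outside the core. Link $\ell$ then has at most $(J+3)(d-1)$ free slices in the window, a contradiction.
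\end{IEEEproof}

By (F3), there is $\kappa>0$ such that, with probability tending to one, every link has at least $\kappa C$ free slices. Fix $L\ge2(J+3)d/\kappa$. Take any subsequence along which $(N_j/C)_j$ converges in law, say to $X$.

Let $0<\eta<\delta$, and consider the event that
\begin{itemize}
\item every link has at least $\kappa C$ free slices;
\item the set $\mathcal S=\{j:N_j\le\eta C\}$ is nonempty;
\item all other classes have $N_j\ge\delta C$.
\end{itemize}
On this event, (F4) and Lemma \ref{lem:line} give a class $k\in\mathcal S$ with $U_k\ge\kappa C/2-2L$. By Theorem \ref{thm:defrag}, the upper limit $\omega(\eta)$ of the probability of this event tends to zero as $\eta\downarrow0$. The portmanteau theorem gives
\[
\Pr(\min_jX_j=0)\le\omega(\eta)+\sum_j\Pr(\eta\le X_j\le\delta).
\]
Letting $\eta\downarrow0$ and then $\delta\downarrow0$ shows that $\Pr(\min_jX_j=0)=0$. Hence $\pi(N_k=0)\to0$ along every such subsequence, and so $BP_k\to0$. \hfill$\blacksquare$

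\end{document}
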